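# Core-Stable Euclidean Clustering Below Factor Two via Welfare Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of $k$ centers for $n$ data points is *$\rho$-core-stable*, or proportionally fair, if no $n/k$ points can name a location that is more than $\rho$ times closer to each of them. For Euclidean data with unrestricted centers, the best known guarantee has been $\rho=2$ since Micha and Shah (2020), even in the plane. We show that $2$ is not optimal in any fixed dimension. Every instance in $\mathbb R^d$ has a $\rho$-core-stable solution with
$$\rho=2-\frac{1}{256\,(8+\ln M)},\qquad M=\min\{5^d,\;k,\;\lceil n/k\rceil\}.$$
If coalitions need $(1+\varepsilon)n/k$ members, one can take $M=1+1/\varepsilon$ for all $d$, $k$ and $n$. The proof resembles a method from core-stable federated learning: maximize a welfare function, then refute blocking coalitions with the resulting inequality between utility ratios. The result is existential and the numerical gain is small. We do not obtain a gain independent of all parameters at coalition size exactly $n/k$.

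## 1 Introduction

Clustering is often used to choose a few prototypes, facilities or shared models for a heterogeneous population. A solution with a small average distance can still serve a large, cohesive group badly. Chen, Fain, Lyu and Munagala [6] therefore proposed *core-stability*: any $n/k$ points are entitled to one of the $k$ centers, and no such group should gain much by relocating it.

Exact core-stability can be impossible, so the basic question is which approximation factor can always be guaranteed. The standard algorithm, Greedy Capture, repeatedly opens the smallest ball that contains $n/k$ unserved points. Micha and Shah [15] proved that it achieves factor $2$ in Euclidean space when centers may be placed anywhere. They also proved a lower bound of $2/\sqrt3$ for every $d\ge2$, and left the gap open. This paper asks: *Is the factor $2$ forced by Euclidean geometry, or is it a cost of choosing greedily?*

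A related argument appears in the work of Chaudhury, Li, Kang, Li and Mehta [5] on federated learning. For concave utilities, they show that a maximizer $\theta^*$ of $\sum_i\log u_i(\theta)$ satisfies
$$\sum_i u_i(\theta)/u_i(\theta^*)\le n\quad\text{for every }\theta .$$
Any blocking coalition would violate this one scale-free inequality.

Their theorem does not apply to clustering, where the utility of a set of centers is not concave, but our argument has a similar outline. We let an agent's utility be the inverse radius of her cluster, and we use a large power where they use the logarithm. Optimality again gives an inequality between utility ratios. It lets a cluster outweigh all the noticeably wider clusters around it, as in Greedy Capture. It also lets two clusters outweigh one slightly narrower cluster, which Greedy Capture never allows.

**Our Contribution.**

- We define a welfare function on families of clusters and derive a ratio certificate for its maximizers (Section 4.1).
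- We show that a coalition gaining almost a factor $2$ must be nearly tangent to exactly one cluster of its own scale (Section 4.2).
- We show that all such coalitions lie on one side of that cluster, so a small move of its center defeats them all. This gives factor $2-\Omega(1/d)$ for all $n$ and $k$. It also gives factor $2-\Omega(1/\log(2+1/\varepsilon))$ in all dimensions when coalitions are enlarged by $1+\varepsilon$ (Section 4.3).
- We extend the guarantee to weighted agents (Section 4.4).

## 2 Related Work

**Core-Stability in Clustering.** In general metrics, Greedy Capture achieves $1+\sqrt2$, and no algorithm achieves less than $2$ [6]. Cookson, Deltl and Oh [7] improved this lower bound. They also used Scarf's theorem to obtain factor $2$ whenever every data point is a feasible center [8], even against coalitions of size above $n/(k+1)$. Their bound is tight for that class of metrics. In Euclidean space it matches the factor of [15], and we know of no earlier factor below $2$ that holds for all $k$ in any dimension $d\ge2$.

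Much better factors are known for a single center that must resist a majority, called a plurality point [1, 12]. Kellerhals and Peters [14] relate core-stability to other fairness axioms. Versions in which agents care about the other members of their cluster are studied in [4, 9].

**Core-Stability through Welfare.** Nash welfare and its smoothed forms give exact or approximate core outcomes for public goods [10, 11] and for federated learning [5]. Becker, Greger and Peters [2] use an entropy-like objective to prove that the core of an approval election is nonempty.

We borrow two ideas. Describing a blocking coalition by an Apollonius ball is due to Micha and Shah [15]. Exchanging one set for two, and guiding such exchanges by powers of the weights, are techniques from set packing [13, 3].

## 3 Core-Stability in Euclidean Clustering

**Problem Setup.** There are $n$ agents, at points $a_1,\dots,a_n\in\mathbb R^d$. A solution is a nonempty set $X\subset\mathbb R^d$ of at most $k$ centers.

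**Definition 1 (Core-Stability).** A set $S$ of agents *$\rho$-blocks* $X$ if there is $y\in\mathbb R^d$ with
$$\rho\|a_i-y\|<\|a_i-x\|\qquad\text{for all } i\in S,\ x\in X.$$
The solution $X$ is *$(\rho,t)$-core-stable* if no set of $t$ agents $\rho$-blocks it.

Subsets of a blocking set also block, so the definition excludes larger sets as well. The notion of [6, 15] is the case $t=\lceil n/k\rceil$. Let
$$\tau=\lfloor n/(k+1)\rfloor+1$$
be the Droop quota. Then $\tau\le\lceil n/k\rceil$, and there are at most $k$ disjoint sets of $\tau$ agents. We fix an integer $t$ with $\tau\le t\le n$ and write $m=t-\tau+1$. On a first reading one may take $t=\tau$ and $m=1$.

A *coalition* is a set $S$ of exactly $t$ agents. Its smallest enclosing ball has center $c(S)$ and radius $r(S)$. We assume for now that $t\ge2$ and that the points are distinct, so $r(S)>0$. Appendix C removes this assumption.

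**Utilities and Welfare.** Two balls, with centers $c,c'$ and radii $r,r'$, are *separated* if
$$\|c-c'\|\ge\tfrac53\min\{r,r'\}.$$

**Definition 2 (Configuration).** A *cluster* $C$ consists of a founding coalition $S_C$ and a set of members $T_C\subseteq S_C$ with $|T_C|\ge\tau$. Its ball has center $c_C=c(S_C)$ and radius $r_C=r(S_C)$. A *configuration* is a family of clusters with pairwise disjoint member sets and pairwise separated balls.

A configuration has at most $k$ clusters. Members of $C$ have utility $u_C=1/r_C$, and we write $u(S)=1/r(S)$ for a coalition $S$. Given an exponent $\gamma$, the welfare of a configuration $\mathcal C$ is
$$W(\mathcal C)=\sum_{C\in\mathcal C}v(C),\qquad v(C)=\frac{|T_C|-\tau+1}{m}\,u_C^{\gamma}\;\le\;u_C^\gamma. \tag{1}$$
When $t=\tau$, this is $1/\tau$ times the sum of the $\gamma$-th powers of the members' utilities. When $t>\tau$, a cluster can lose a few members and keep most of its value.

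### 3.1 Advantages of Welfare Maximization

Place four agents on a line at $-3-\xi$, $-1$, $1$ and $3+\xi$, for a small $\xi>0$, and let $k=2$. The middle pair has the smallest ball, so Greedy Capture opens a center at $0$. That center eventually serves everyone. The right-hand pair can then improve by the factor $(4+\xi)/(2+\xi)$, which tends to $2$.

If only the right-hand pair complained, moving the center slightly to the right would help. Here the left-hand pair complains too, and no move helps both. But the two pairs are disjoint and almost as tight as the middle pair, so the welfare (1) prefers them to it.

Our proof shows that, in every dimension, one of these two remedies applies to each cluster.

## 4 Core-Stability Below Factor Two

Throughout this section, let
$$M=\min\{5^d,\;k,\;t/m\},\qquad \gamma=32\,(8+\ln M),$$
$$\delta=\frac1{8\gamma},\qquad \rho=2-\delta,\qquad \sigma=\frac1{2\gamma}.$$
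Each center will move by at most $\sigma$ times the radius of its cluster. We also use
$$\beta=10^{-3},\qquad g=\frac{1+\sigma}{1-\delta},\qquad h=(1-\beta)^{-1/\gamma}.$$
Both $g$ and $h$ are slightly above $1$.

There are finitely many configurations, so we can fix one, $\mathcal C^*$, of maximum welfare. It is nonempty, because a single cluster has positive welfare.

### 4.1 The Ratio Certificate

A cluster $C$ *crowds* a coalition $S$ if their balls are not separated. The loss that $C$ suffers when $S$ founds a new cluster is
$$\operatorname{cost}_C(S)=\begin{cases}v(C)&\text{if $C$ crowds $S$},\\[2pt] \min\{v(C),\;u_C^\gamma\,|S\cap T_C|/m\}&\text{otherwise.}\end{cases}$$
Two coalitions are *compatible* if they are disjoint and their balls are separated.

**Lemma 1.** For any pairwise compatible coalitions $S_1,\dots,S_q$,
$$\sum_{j=1}^q u(S_j)^\gamma\;\le\;\sum_{C\in\mathcal C^*}\min\Big\{v(C),\;\sum_{j=1}^q\operatorname{cost}_C(S_j)\Big\}.$$

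The proof is in Appendix A. For $t=\tau$ and $q=1$, the lemma reads
$$\sum_{C}\big(u_C/u(S)\big)^\gamma\ge1,$$
where the sum is over the clusters that meet or crowd $S$. This is our counterpart of the ratio inequality in [5]. We use only $q=1$ and $q=2$.

### 4.2 The Shape of a Blocking Coalition

The next lemma is a quantitative form of the argument of [15].

**Lemma 2.** Suppose a coalition $S$ $\rho$-blocks $\{x\}$ using the point $y$. Put
$$z=\frac{\rho^2y-x}{\rho^2-1},\qquad R=\frac{\rho\|x-y\|}{\rho^2-1}.$$
Then:

1. $\|z-x\|=\rho R$, and $\|a_i-z\|<R$ for all $i\in S$.
2. $R^2\ge r(S)^2+\|z-c(S)\|^2$.
3. $\|a_i-x\|>(1-\delta)R\ge(1-\delta)\,r(S)$ for all $i\in S$.
4. $\|c(S)-x\|\ge\sqrt{\rho^2-1}\;r(S)$.

We now describe the coalitions that might block. The description refers only to $\mathcal C^*$, so we can use it to decide how the centers move.

**Definition 3 (Threat).** A *threat* to $C\in\mathcal C^*$ is a pair $(S,i)$, where $S$ is a coalition and $i\in S\cap T_C$, such that

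- **(T1)** $\sum_{C'\ne C}\operatorname{cost}_{C'}(S)\le\beta\,u(S)^\gamma$;
- **(T2)** $r(S)\le g\,r_C$;
- **(T3)** $\|a_i-c_C\|\ge0.99\,r_C$ and $\|2a_i-c_C-c(S)\|\le0.18\,r_C$.

In words, $C$ is the only significant obstacle to $S$, and the two balls are nearly tangent at $a_i$.

**Lemma 3.** Let $X=\{x_C:C\in\mathcal C^*\}$, where $\|x_C-c_C\|\le\sigma r_C$ for every $C$. If a coalition $S$ $\rho$-blocks $X$, then there are a cluster $C\in\mathcal C^*$ and an agent $i$ such that $(S,i)$ is a threat to $C$ and $r_C\le h\,r(S)$.

*Proof Sketch.* Clusters noticeably wider than $S$ have negligible total cost. This can be seen by a volume argument, by counting clusters, or by counting the agents of $S$, which explains the three terms of $M$. By Lemma 1, some cluster of about the same radius as $S$ must therefore meet $S$. For such a cluster, Lemma 2 is almost tight. That pins down its center, so separation makes the cluster unique. The complete proofs of Lemmas 2 and 3 are in Appendix B.

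### 4.3 Existence of a Core-Stable Solution

The certificate for two coalitions shows that all threats to a cluster come from one side.

**Lemma 4.** If $(S,i)$ and $(S',j)$ are threats to $C$, then $\|a_i-a_j\|\le1.19\,r_C$.

This leads to the following rule.

> **Welfare Capture.**
> 1. Choose a configuration $\mathcal C^*$ that maximizes (1).
> 2. For each $C\in\mathcal C^*$ that has a threat, pick any threat $(S,j)$ and set $x_C=(1-\sigma)c_C+\sigma a_j$. For every other cluster, set $x_C=c_C$.
> 3. Return $X=\{x_C:C\in\mathcal C^*\}$.

**Theorem 1.** For any $n$ points in $\mathbb R^d$, any $k\ge1$ and any integer $t$ with $\tau\le t\le n$, there is a $(\rho,t)$-core-stable set of at most $k$ centers, where
$$\rho=2-\frac1{256\,(8+\ln M)},\qquad M=\min\Big\{5^d,\;k,\;\frac{t}{t-\tau+1}\Big\}.$$

*Proof Sketch.* By Lemma 3, a blocking coalition gives a threat $(S,i)$ to some cluster $C$. By Lemma 4, the move in step 2 brings the center of $C$ closer to $a_i$, whichever threat was picked. It comes closer than Lemma 2(3) permits. The complete proofs of Lemma 4 and Theorem 1 are in Appendix C.

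**Implications.** Taking $t=\lceil n/k\rceil$ gives the bound in the abstract, since $t/(t-\tau+1)\le t$. In particular, for all $n$ and $k$,
$$\rho\le 2-\frac1{256\,(8+d\ln5)},$$
which is below $1.9997$ in the plane. Taking $t=\tau$ shows that this bound also holds at the Droop quota.

Next let $t=\lceil(1+\varepsilon)n/k\rceil$, and assume $t\le n$, since otherwise no coalition exists. Then $\tau-1\le t/(1+\varepsilon)$, so $M\le1+1/\varepsilon$. Any fixed enlargement of coalitions therefore gives a constant below $2$ that is independent of $d$, $k$ and $n$.

**Limits of the Guarantee.** The theorem shows that $2$ is not the optimal factor in any fixed dimension. It does not identify that factor, and we have not optimized the constants. It also leaves open whether the optimal factor tends to $2$ as $d\to\infty$. An instance with no $(2-\eta)$-core-stable solution would need, as $\eta\to0$, dimension $\Omega(1/\eta)$, with both $k$ and $n/k$ exponential in $1/\eta$. Finally, we do not claim a polynomial running time for Welfare Capture.

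### 4.4 Weighted Core-Stability

Agents may represent unequal amounts of data. The bounds in terms of $d$ and $k$ do not depend on $n$, so they extend to this case.

**Corollary 1.** Let the agents have positive weights that sum to $1$, and let $\rho$ be as in Theorem 1 with $M=\min\{5^d,k\}$. There is a set of at most $k$ centers that is not $\rho$-blocked by any set of weight above $1/(k+1)$.

*Proof.* Choose nearby positive rational weights, summing to $1$, such that each of the finitely many sets of weight above $1/(k+1)$ remains above it. Replace each agent by a number of copies proportional to her rational weight. Apply Theorem 1 with $t=\tau$. ∎

## 5 Conclusion

The factor $2$ of Greedy Capture is not optimal for core-stable clustering in any fixed Euclidean dimension. Maximizing a welfare function leaves each cluster exposed on at most one side, and a small move of its center protects that side. Three questions remain: the optimal factor, a polynomial-time rule below $2$, and a d-independent gain for all $n$ and $k$ at the exact coalition size. In our proof the last question comes down to one step, the bound on the total cost of wider clusters.

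## A Missing Proofs from Section 4.1

### A.1 Proof of Lemma 1

Modify $\mathcal C^*$ in three steps.

1. Delete every cluster that crowds some $S_j$.
2. Remove the agents of $\bigcup_jS_j$ from the remaining member sets. Delete any cluster left with fewer than $\tau$ members.
3. For each $j$, add a cluster whose founding coalition and member set are both $S_j$.

Surviving clusters keep their balls, and the $S_j$ are pairwise compatible. The result is therefore a configuration. The new clusters contribute $\sum_j u(S_j)^\gamma$ to its welfare.

A cluster deleted in step 1 loses $v(C)$, which equals its term on the right side of the lemma.

Any other cluster has $\ell=\sum_j|S_j\cap T_C|$ members removed. It is deleted exactly when $\ell\ge|T_C|-\tau+1$. Whether or not it is deleted, its loss is
$$\min\{v(C),\,u_C^\gamma\ell/m\}\le\min\Big\{v(C),\,\sum_j\operatorname{cost}_C(S_j)\Big\}.$$
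The inequality holds because $s\mapsto\min\{v(C),s\}$ is subadditive on $[0,\infty)$.

Since $\mathcal C^*$ has maximum welfare, the total gain is at most the total loss. ∎

## B Missing Proofs from Section 4.2

### B.1 Bounds on the Parameters

Since $M\ge1$, we have $\gamma\ge256$, $\sigma\le1/512$ and $\delta\le1/2048$. Hence
$$\ln g\le\sigma+\frac{\delta}{1-\delta}\le\frac{0.626}{\gamma},\qquad \ln h\le\frac{0.002}{\gamma}. \tag{2}$$
It follows that
$$g^\gamma<1.9,\qquad gh\le1.0025,\qquad(1+\sigma)h\le1.002,\qquad3.998\le\rho^2\le4. \tag{3}$$
Let $\lambda=31/30$. Since $\ln\lambda\ge1/31$,
$$3M\lambda^{-\gamma}\le3M\,e^{-\frac{32}{31}(8+\ln M)}\le3e^{-8.25}<\beta. \tag{4}$$

### B.2 Proof of Lemma 2

Write $o=c(S)$ and $r=r(S)$.

*Part 1.* We have $z-x=\rho^2(y-x)/(\rho^2-1)$, so $\|z-x\|=\rho R$. Expanding squares gives, for every point $a$,
$$\rho^2\|a-y\|^2-\|a-x\|^2=(\rho^2-1)\big(\|a-z\|^2-R^2\big).$$
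The left side is negative at $a=a_i$ for each $i\in S$.

*Part 2.* The center of a smallest enclosing ball is a convex combination of the enclosed points on its boundary. So some $i\in S$ has $\|a_i-o\|=r$ and $\langle a_i-o,\,z-o\rangle\le0$. For this agent,
$$R^2>\|a_i-z\|^2\ge r^2+\|z-o\|^2.$$

*Part 3.* By Part 1, $\|a_i-x\|\ge\|z-x\|-\|a_i-z\|>(\rho-1)R=(1-\delta)R$. By Part 2, $R\ge r$.

*Part 4.* By Parts 1 and 2, $\|o-x\|\ge\rho R-\sqrt{R^2-r^2}$. By Cauchy–Schwarz,
$$\sqrt{R^2-r^2}+r\sqrt{\rho^2-1}\le\rho R.$$
Combining the two inequalities proves the claim. ∎

### B.3 Proof of Lemma 3

Scaling all distances multiplies all values and costs by a common factor. We may therefore assume $r(S)=1$. Write $o=c(S)$, and let $y$ be the point used by $S$. For each cluster $C$, let $z_C$ and $R_C$ be given by Lemma 2 with $x=x_C$.

Say that $C$ *meets* $S$ if $S\cap T_C\ne\emptyset$. A cluster has positive cost only if it crowds or meets $S$.

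**Step 1: crowding clusters.** Suppose $C$ crowds $S$. Then $\|c_C-o\|<5/3$. By Lemma 2(4) and (3), $\|x_C-o\|\ge1.73$. Hence $\sigma r_C>0.06$, and so $r_C>30$.

Two crowding clusters would have centers within $10/3$ of each other, whereas separation requires distance at least $50$. So at most one cluster crowds $S$, and its cost is at most $\lambda^{-\gamma}$.

**Step 2: wide clusters.** Call $C$ *wide* if it meets $S$, does not crowd $S$, and has $r_C>\lambda$. We bound the total cost of the wide clusters in three ways.

- There are at most $k$ clusters, so the total is at most $k\lambda^{-\gamma}$.
- The member sets are disjoint, so the total is at most $\lambda^{-\gamma}\sum_C|S\cap T_C|/m\le(t/m)\lambda^{-\gamma}$.
- For an integer $j\ge0$, put $s=2^j\lambda$ and consider the wide clusters with $r_C\in(s,2s]$. Their centers lie within $1+2s\le3s$ of $o$, and are more than $5s/3$ apart. The balls of radius $5s/6$ around these centers are disjoint and lie in a ball of radius $23s/6$. Comparing volumes, there are at most $(23/5)^d\le5^d$ such clusters. Summing over $j$, the total is at most $5^d\sum_{j\ge0}(2^j\lambda)^{-\gamma}\le2\cdot5^d\lambda^{-\gamma}$.

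The wide clusters thus cost at most $2M\lambda^{-\gamma}$. By (4), the crowding and wide clusters together cost at most $\beta$.

**Step 3: there is at most one narrow cluster.** Call $C$ *narrow* if it meets $S$ and $r_C\le\lambda$. Every cluster of positive cost is crowding, wide or narrow.

Let $C$ be narrow and let $i\in S\cap T_C$. By Lemma 2(3),
$$(1-\delta)R_C<\|a_i-x_C\|\le(1+\sigma)r_C.$$
Together with Lemma 2(2), this gives
$$1\le R_C\le g\,r_C. \tag{5}$$
Lemma 2(2) and (3) now give
$$\|z_C-o\|\le\sqrt{(g\lambda)^2-1}\le0.271.$$

Suppose $C$ and $C'$ are distinct narrow clusters. The points $z_C$ and $z_{C'}$ are defined from the same $y$, so $x_C-x_{C'}=-(\rho^2-1)(z_C-z_{C'})$. Therefore
$$\|c_C-c_{C'}\|\le3\cdot2\cdot0.271+2\sigma\lambda<1.64.$$
But separation and (5) give $\|c_C-c_{C'}\|\ge5/(3g)>1.66$, a contradiction.

**Step 4: the certificate.** By Lemma 1 with $q=1$, the total cost of $S$ is at least $1$. By Steps 1–3, there is exactly one narrow cluster $C$, and all other clusters together cost at most $\beta$. This is (T1).

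It also gives $r_C^{-\gamma}\ge\operatorname{cost}_C(S)\ge1-\beta$, that is, $r_C\le h$. Condition (T2) follows from (5).

**Step 5: near-tangency.** Fix $i\in S\cap T_C$. By Lemma 2(3) and $r_C\le h$,
$$\|a_i-c_C\|\ge(1-\delta)-\sigma r_C\ge\Big(\frac1{gh}-\sigma\Big)r_C\ge0.99\,r_C.$$

By (5), $R_C\le gh\le1.0025$. Lemma 2(2) therefore gives $\|z_C-o\|\le0.071$.

The parallelogram law, Lemma 2(1), the bound $R_C\ge1$ and (3) give
$$\begin{aligned}\|2a_i-x_C-z_C\|^2&=2\|a_i-x_C\|^2+2\|a_i-z_C\|^2-\|x_C-z_C\|^2\\&\le2(1+\sigma)^2h^2-(\rho^2-2)R_C^2\\&\le2\cdot1.002^2-1.998\;<\;0.101^2.\end{aligned}$$
Consequently,
$$\|2a_i-c_C-o\|\le0.101+0.071+\sigma h\le0.174\le0.174\,g\,r_C\le0.18\,r_C.$$
This proves (T3), so $(S,i)$ is a threat to $C$. ∎

## C Missing Proofs from Section 4.3

### C.1 Proof of Lemma 4

Suppose that $S$ and $S'$ are compatible. Lemma 1 with $q=2$, together with (T1), gives
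$$u(S)^\gamma+u(S')^\gamma\le v(C)+\beta u(S)^\gamma+\beta u(S')^\gamma.$$
By (T2) and (3), this implies
$$u_C^\gamma\ge v(C)\ge2(1-\beta)\,g^{-\gamma}u_C^\gamma>u_C^\gamma,$$
which is impossible.

So $S$ and $S'$ share an agent, or their balls are not separated. In either case,
$$\|c(S)-c(S')\|\le r(S)+r(S')\le2g\,r_C\le2.005\,r_C.$$
Applying (T3) to both threats gives
$$2\|a_i-a_j\|\le(2.005+0.18+0.18)\,r_C<2.38\,r_C. \qquad∎$$

### C.2 Proof of Theorem 1

**Distinct points and $t\ge2$.** Let $X$ be the output of Welfare Capture. It is nonempty and has at most $k$ centers. The agent $j$ used in step 2 belongs to $T_C$, so $\|x_C-c_C\|\le\sigma r_C$ for every $C$.

Suppose a coalition $S$ $\rho$-blocks $X$. By Lemma 3, some pair $(S,i)$ is a threat to a cluster $C$ with $r_C\le h\,r(S)$. In particular $C$ has a threat, so $x_C=(1-\sigma)c_C+\sigma a_j$ for some threat $(S',j)$ to $C$.

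We have $\|a_i-c_C\|\le r_C$. By Lemma 4, $\|a_i-a_j\|\le1.19\,r_C$. By (T3), $\|a_j-c_C\|\ge0.99\,r_C$. Hence
$$\begin{aligned}\|a_i-x_C\|^2&=(1-\sigma)\|a_i-c_C\|^2+\sigma\|a_i-a_j\|^2-\sigma(1-\sigma)\|a_j-c_C\|^2\\&\le\big(1-\sigma+1.19^2\sigma-0.998\cdot0.99^2\sigma\big)r_C^2\\&\le(1-0.56\,\sigma)\,r_C^2\;=\;\Big(1-\frac{0.28}{\gamma}\Big)r_C^2.\end{aligned}$$
On the other hand, Lemma 2(3) and (2) give
$$\|a_i-x_C\|^2>(1-\delta)^2h^{-2}r_C^2\ge(1-2\delta-2\ln h)\,r_C^2\ge\Big(1-\frac{0.254}{\gamma}\Big)r_C^2.$$
The two bounds contradict each other, so $X$ is $(\rho,t)$-core-stable.

**The remaining cases.** If $t=1$, then $\tau=1$ and $n\le k$. A center at every agent is then core-stable.

Now suppose that $t\ge2$ and some points coincide. Take a sequence of instances with distinct points that converges to the given instance. The value of $\rho$ is the same for all of them, since it does not depend on the locations.

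Each instance in the sequence has a $(\rho,t)$-core-stable solution produced by Welfare Capture, whose centers lie in the convex hull of its points. Write these solutions as $k$-tuples, repeating centers if necessary. They are bounded, so a subsequence converges to some $X$.

If a coalition $\rho$-blocked $X$, the finitely many strict inequalities of Definition 1 would also hold far enough along the subsequence. This contradicts the core-stability of those solutions. Hence $X$ is $(\rho,t)$-core-stable. ∎
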